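\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{On the number of sufficient statistics of pairwise interaction multivariate Pareto models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In dimension $d \geq 3$, pairwise interaction models of fully supported multivariate Pareto densities are known to lie inside the H\"usler--Reiss family, which is a curved exponential family. This note bounds how much of the curvature can be removed by passing to a smooth submodel. A submodel with $c$ more sufficient statistics than parameters has at most $(1+o(1))cd/2$ parameters as $c \to \infty$, and explicit models attain this bound when $c = o(d)$. For $c=0$ and $c=1$ the maximum is found exactly. In particular, a submodel which is not curved has at most $d-1$ parameters. Those with $d-1$ parameters are classified: they arise from invertible binary matrices, and tree models are a special case. An example shows that the bound fails once the interactions may involve two statistics per variable.
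\end{abstract}

\section{Introduction and main results}

When a random vector with standardized margins is conditioned on having a large coordinate and then rescaled, the possible limits are the multivariate Pareto distributions \citep{RT06}. Only absolutely continuous ones are considered here. These are the laws of vectors $Y$ with a density $f$ on $\cL := [0,\infty)^d \setminus [0,1]^d$ such that $f(ty) = t^{-(d+1)} f(y)$ for $t \geq 1$ and
\begin{equation} \label{eq:std}
	P(Y_1 > 1) = \dots = P(Y_d > 1).
\end{equation}
This note concerns the restrictions that the standardization \eqref{eq:std} places on exponential families.

Throughout, $d \geq 3$, $\bone$ is a vector of ones, $e_1, \dots, e_d$ is the standard basis of $\R^d$, and logarithms of vectors are taken entrywise. We write $\cS_+$ for the set of positive semi-definite matrices whose kernel is spanned by $\bone$. The \emph{variogram} of $\Theta \in \cS_+$ is the matrix with entries $\Gamma_{ij} := (e_i - e_j)^\top \Theta^+ (e_i - e_j)$, where $\Theta^+$ is the pseudoinverse.

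\begin{ex}[H\"usler--Reiss distribution]
For $p \in \R^d$ with $\bone^\top p = 1$ and a symmetric matrix $\Theta$ with $\Theta \bone = 0$, consider
\begin{equation} \label{eq:dens}
	f_{p,\Theta}(y) \propto \exp\Big\{ -(p + \bone)^\top \log y - \tfrac12 (\log y)^\top \Theta (\log y) \Big\}, \quad y \in \cL.
\end{equation}
The right-hand side is homogeneous, and it is integrable if and only if $\Theta \in \cS_+$ \citep{HD19,L23}. In that case, writing $\log y = t\bone + x$ with $x \perp \bone$ and integrating first in $t$ shows that $P(Y_k > 1)$ is proportional, as a function of $k$, to $\exp\{g_k(p,\Theta)/2\}$, where
\begin{equation} \label{eq:g}
	g_k(p,\Theta) := (e_k - p)^\top \Theta^+ (e_k - p) = (\Gamma p)_k - \tfrac12 p^\top \Gamma p.
\end{equation}
Thus \eqref{eq:std} means that $g_1 = \dots = g_d$. For each $\Theta \in \cS_+$ this has exactly one solution $p$, and $f_{p,\Theta}$ is then the \emph{H\"usler--Reiss} density with variogram $\Gamma$; see Section 2.2 of \citet{L23}, whose parameters are $p + \bone$ and $\Theta/2$. Let $\cH$ be the set of these pairs $(p,\Theta)$, a manifold of dimension $\binom d2$. On $\cH$, with $\gamma := p^\top \Gamma p/2$, the Fiedler--Bapat identity states that
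\begin{equation} \label{eq:FB}
	M := \begin{pmatrix} \Theta & p \\ p^\top & \gamma \end{pmatrix}
	\quad \text{is the inverse of} \quad
	C := \begin{pmatrix} -\Gamma/2 & \bone \\ \bone^\top & 0 \end{pmatrix};
\end{equation}
see \citet{D22} or Equation (1) of \citet{ACGR26}.
\end{ex}

Following \citet{L23}, a \emph{pairwise interaction model} is a family of densities proportional to
\[
	\exp\Big\{ -\sum_i \mu_i^\top S_i(y_i) - \sum_{i,j} \Theta_{ij} T_i(y_i) T_j(y_j) \Big\},
\]
with real-valued non-constant $T_i$, in which no off-diagonal parameter $\Theta_{ij}$ vanishes identically. The main theorem of that paper is that such a family, if made of multivariate Pareto densities with full support $\cL$, contains only H\"usler--Reiss distributions. The definition deliberately allows curved exponential families, since on $\cH$ the vector $p$ is a non-linear function of $\Theta$. The following quantity measures how curved a submodel is.

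\begin{defin}
A \emph{smooth H\"usler--Reiss model} of dimension $m$ is a non-empty $m$-dimensional $C^2$ submanifold $\cM$ of $\cH$. Its \emph{order} is the dimension of its affine hull, and its \emph{excess} is its order minus $m$. A model with excess zero is called \emph{flat}.
\end{defin}

The order is also the dimension of the span of the log-likelihood ratios modulo constants. Hence it is the least number of sufficient statistics with which the model can be written as an exponential family, in any parametrization \citep{B86}. The flat models are those whose natural parameter, in such a minimal representation, ranges over an open set.

The literature has dealt with the curvature of $\cH$ in two ways. The first is to give up \eqref{eq:std}. \citet{HD19} show that the unstandardized densities form a full exponential family, and \citet{LO23} treat $p$ as a free parameter in order to apply score matching. The price, as shown by \citet{L23}, is that none of the added densities is multivariate Pareto. The second way is to replace the likelihood by that of a degenerate Gaussian vector \citep{HES22,REZ23,RCG23,ACGR26}. A third option would be to keep both the standardization and the exact likelihood, and to look for a rich submodel which is flat or nearly so. An analogous question has been studied for staged trees \citep{GLM20}, but we know of no earlier result on it for multivariate Pareto models. The first theorem is a lower bound on the excess which limits this option.

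\begin{thm} \label{thm:lower}
Let a smooth H\"usler--Reiss model have dimension $m$ and excess $c$, and put $q := c+1$. Then
\[
	m \leq \frac d2 \big( q + \lfloor \sqrt q \rfloor \big) - q.
\]
In particular, $c \geq 2m/d - \sqrt{2m/d} - 1$.
\end{thm}

No sparsity, symmetry or linearity of the model is assumed. The second theorem shows that the leading term cannot be improved.

\begin{thm} \label{thm:upper}
Let $1 \leq q \leq d$ and let $b$ be the remainder of $d$ modulo $q$. There is a smooth H\"usler--Reiss model with excess at most $q-1$ and dimension
\[
	\frac d2 (q+1) - q - \frac{b(q-b)}2.
\]
Unless $(d,q) = (3,1)$, it can be chosen to be a pairwise interaction model.
\end{thm}

Comparing the two theorems gives the following.

\begin{coro}
Let $m^*(d,c)$ be the largest dimension of a smooth H\"usler--Reiss model with excess at most $c$. Then
\[
	m^*(d,0) = d-1, \qquad m^*(d,1) = \lfloor 3d/2 \rfloor - 2,
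\]
and $m^*(d,2) = 2d-3$ when $3$ divides $d$. Moreover, $m^*(d,c) \sim cd/2$ as $c \to \infty$, provided that either $c/d \to 0$ or $c+1$ divides $d$.
\end{coro}

In this range, each additional sufficient statistic therefore allows about $d/2$ additional parameters. The largest flat models can be described completely.

\begin{ex}[Split models] \label{ex:split}
Let $S_1, \dots, S_{d-1}$ be subsets of $\{1,\dots,d\}$ whose indicator vectors form, together with $\bone$, a basis of $\R^d$. The associated \emph{split model} consists of the H\"usler--Reiss distributions with variograms
\[
	\Gamma_{ij} = \sum_{l=1}^{d-1} t_l \, 1\{ \text{exactly one of $i$ and $j$ is in $S_l$} \}, \quad t \in (0,\infty)^{d-1}.
\]
These are positive combinations of cut semimetrics \citep{DL97}. Let $u_l \in \R^d$ equal $1$ on $S_l$ and $-1$ elsewhere, and write $\log y = z_0 \bone + \sum_l z_l u_l$. It is shown in Section~\ref{sec:constr} that the density is proportional to
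\[
	(y_1 \cdots y_d)^{-1} \exp\Big\{ -z_0 - \sum_{l=1}^{d-1} 2 z_l^2 / t_l \Big\}.
\]
This is a regular exponential family with natural parameter $(1/t_l)_l$. When the $S_l$ are obtained by deleting the edges of a tree one at a time, it is the usual H\"usler--Reiss tree model \citep{EH20,EV22}.
\end{ex}

\begin{thm} \label{thm:flat}
The flat smooth H\"usler--Reiss models of dimension $d-1$ are exactly the non-empty open subsets of split models.
\end{thm}

\begin{rem}
\hfill
\begin{enumerate}
	\item The H\"usler--Reiss graphical model on a connected graph has one parameter per edge, so it is flat if and only if the graph is a tree. Split models are far more numerous than the $d^{d-2}$ trees. Put $n := d-1$ and take complements so that $d \notin S_l$ for all $l$. The sets $S_l$ are then determined, up to order, by the extreme rays of the closed cone of variograms, and their indicators are the columns of an invertible $n \times n$ binary matrix. More than a quarter of all binary matrices are invertible modulo $2$, so the number of split models lies between $2^{n^2-2}/n!$ and $2^{n^2}/n!$.
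	\item The bounds of Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by $\frac d2 (\lfloor \sqrt q \rfloor - 1) + \frac12 b(q-b)$. The exact value of $m^*(d,c)$ for general $d$ and $c$ is not determined here.
\end{enumerate}
\end{rem}

The assumption that the $T_i$ are real-valued cannot be relaxed, either in the theorem of \citet{L23} or in the resulting bound for pairwise interaction models. With $T(y) := (\cos \log y, \sin \log y)^\top$, the interactions below have the form $\theta_{ij} T(y_i)^\top T(y_j)$, as in the torus graphs of \citet{KOBMK20}.

\begin{prop} \label{prop}
Let $w(u) := \exp\{ -(u+\pi)^2/(4\pi) \}$. As $\theta$ ranges over $\R^{\binom d2}$, the densities
\[
	f_\theta(y) \propto \frac{1}{y_d \, (y_1 \cdots y_d)} \prod_{i<d} w\Big( \log \frac{y_i}{y_d} \Big) \exp\Big\{ \sum_{i<j} \theta_{ij} \cos \log \frac{y_i}{y_j} \Big\}, \quad y \in \cL,
\]
form a regular exponential family of order $\binom d2$. All of them are multivariate Pareto, and only $f_0$ is H\"usler--Reiss.
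\end{prop}

Theorem~\ref{thm:lower} is obtained from two lemmas. The first turns a small excess into linear relations between non-negative quadratic forms. The second, which involves no probability, shows that such relations can only hold on a small space of symmetric matrices.

\begin{lemm} \label{lemm:second}
Let $\cM$ be a smooth H\"usler--Reiss model with dimension $m$ and excess $c$, and let $(p,\Theta) \in \cM$. There is an $m$-dimensional linear space of symmetric $d \times d$ matrices with zero diagonal on which the functions $X \mapsto (X \Theta X)_{kk}$, $1 \leq k \leq d$, span a space of dimension at most $c+1$.
\end{lemm}

\begin{lemm} \label{lemm:rows}
Let $\cT$ be a linear space of symmetric $d \times d$ matrices with zero diagonal. Let $N_1, \dots, N_d : \cT \to [0,\infty)$ be such that $N_k(X) = 0$ if and only if the $k$th row of $X$ vanishes. If these functions span a space of dimension at most $q$, then $\dim \cT \leq \frac d2 (q + \lfloor \sqrt q \rfloor) - q$.
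\end{lemm}

Indeed, $(X \Theta X)_{kk}$ is non-negative and vanishes exactly when the $k$th row of $X$ is constant, which means zero because $X_{kk} = 0$. The two lemmas thus give the first inequality of Theorem~\ref{thm:lower}. The second is trivial if $q \geq 2m/d$, and otherwise follows from $2m/d \leq q + \sqrt q \leq q + \sqrt{2m/d}$.

\section{Proofs}

The \emph{direction space} of an affine space is the linear space of differences of its points. It will be used repeatedly that an affine map which is constant on an affinely spanning set is constant.

\subsection{Proof of Lemma~\ref{lemm:second}}

Let $M$ and $C$ be the matrices in \eqref{eq:FB} at the given point. Consider the linear space of matrices
\[
	W = \begin{pmatrix} A & v \\ v^\top & \beta \end{pmatrix},
\]
where $(v,A)$ is in the direction space of the affine hull of $\cM$ and $\beta \in \R$. It has dimension $m+c+1$. Let $\Lambda$ be the linear map on this space which sends $W$ to the vector of the first $d$ diagonal entries of $CWC$.

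Take a $C^2$ curve in $\cM$ through the given point, and denote derivatives at that point by dots. Both $\dot M$ and $\ddot M$ belong to the domain of $\Lambda$. Differentiating $M = C^{-1}$ gives
\[
	C \dot M C = -\dot C, \qquad C \ddot M C = 2 \dot C M \dot C - \ddot C, \qquad \text{where} \quad \dot C = \begin{pmatrix} X & 0 \\ 0 & 0 \end{pmatrix}, \quad X := -\dot\Gamma/2.
\]
As the curve varies, $\dot M$ ranges over a linear space of dimension $m$. By the first identity, so does $X$. Since the diagonal of $C$ vanishes along the whole curve, $X$ has zero diagonal and
\[
	\Lambda(\dot M) = 0, \qquad \Lambda(\ddot M) = 2 \big( (X \Theta X)_{kk} \big)_{k=1}^d.
\]
By the first equality, the kernel of $\Lambda$ has dimension at least $m$, so its range has dimension at most $c+1$. By the second, this range contains all the vectors $((X \Theta X)_{kk})_k$. The $d$ functions therefore span a space of dimension at most $c+1$.
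\hfill$\square$

\subsection{Proof of Lemma~\ref{lemm:rows}}

We impose linear conditions on $X \in \cT$, by setting rows to zero, until only $X = 0$ is left. The relations between the $N_k$ force further rows to vanish at no cost, and by symmetry each vanished row shortens all the remaining ones. The task is to choose the rows in a good order.

Some terminology from matroid theory \citep{O11} is needed. Consider a finite family of vectors $(N_k)_{k \in E}$. The \emph{rank} of a subset of $E$ is the dimension of the span of its vectors, and its \emph{closure} consists of all indices whose vectors lie in that span. A \emph{circuit} is a minimal linearly dependent subset. The \emph{contraction} by $F \subseteq E$ is the family $(N_k)_{k \in E \setminus F}$, taken modulo the span of $(N_k)_{k \in F}$. The family is \emph{connected} if $E$ cannot be partitioned into two non-empty sets whose ranks add up to the rank of $E$.

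Call a pair of closed sets $F \subset F'$, whose ranks differ by $r \geq 1$, a \emph{step} if either $r = 1$, or $F'$ is the closure of $F \cup J$ for a circuit $J$ of the contraction by $F$. In the latter case, $|J| = r+1$. Define the \emph{cost} of the step as
\begin{equation} \label{eq:cost}
	t \, |E \setminus F| - \frac{t(t+1)}2, \quad \text{where } t := \lceil r/2 \rceil.
\end{equation}

\subsubsection{A step lowers the dimension by at most its cost}

Take $E = \{1,\dots,d\}$ and the functions $N_k$ of the lemma. Let $\cT_F$ be the subspace of matrices in $\cT$ whose rows indexed by $F$ vanish. We claim that for a step $F \subset F'$, the difference $\dim \cT_F - \dim \cT_{F'}$ is at most \eqref{eq:cost}.

There is a set $K \subseteq E \setminus F$ of at most $t$ indices such that every $X \in \cT_F$ whose rows in $K$ vanish lies in $\cT_{F'}$. If $r=1$, any single element of $F' \setminus F$ will do. Otherwise, the circuit provides a relation
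\[
	\sum_{k \in J} \lambda_k N_k(X) = 0, \quad X \in \cT_F,
\]
with all $\lambda_k \neq 0$. As in the proof of Radon's theorem, split $J$ according to the sign of $\lambda_k$. Let $K$ be the smaller part, so that $|K| \leq \lfloor (r+1)/2 \rfloor = t$. If the terms indexed by $K$ vanish, then so do the others, since they all have the same sign. Hence $N_k(X) = 0$ for all $k \in F \cup J$, and therefore for all $k \in F'$.

Enlarge $K$ within $E \setminus F$ to have exactly $t$ elements. A matrix in $\cT_F$ is symmetric, has zero diagonal and vanishes in the columns indexed by $F$. Setting its rows in $K$ to zero therefore takes at most $t(|E \setminus F| - t) + \binom t2$ linear conditions. This number equals \eqref{eq:cost}, which proves the claim.

\subsubsection{There is a chain of steps with small total cost}

We use the following theorem of Seymour, published in \citet{DOO95}: \emph{if $J$ is a circuit of maximum size in a connected matroid with at least two elements, then every circuit of the contraction by $J$ has fewer than $|J|$ elements.}

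For integers $q \geq 0$ and $\ell \geq 1$, let $h(q,\ell)$ be the largest size of a set of odd integers in $[1,\ell]$ with sum at most $q$. This function is non-decreasing in both arguments. Since $h$ distinct odd positive integers sum to at least $h^2$, we have $h(q,\ell) \leq \lfloor \sqrt q \rfloor$.

\begin{lemm} \label{lemm:chain}
Consider a family of $n$ non-zero vectors, of rank $q$, whose circuits have at most $\ell+1$ elements. There is a chain of steps from $\emptyset$ to $E$ with total cost at most $\frac n2 (q + h(q,\ell)) - q$.
\end{lemm}

\begin{proof}
We argue by induction on $q$, and write $h := h(q,\ell)$. If $q = 0$, the family is empty. If $q=1$, then $h = 1$ and a single step has cost $n-1$. Let $q \geq 2$, so that $h \geq 1$.

Suppose first that the family is not connected. Let its two parts have sizes $n_1, n_2$ and ranks $q_1, q_2 \geq 1$, and take a chain for each by induction. Following the first chain and then the second gives a chain for the whole family. The cost of each step of the first chain increases by $t n_2 \leq r n_2$, so the total increase is at most $q_1 n_2$. In the opposite order it is at most $q_2 n_1$. The cheaper order thus costs at most
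\[
	\frac{n_1}2 (q_1 + h) + \frac{n_2}2 (q_2 + h) - q + \frac{q_1 n_2 + q_2 n_1}2 = \frac n2 (q + h) - q.
\]

Suppose now that the family is connected. It has a circuit with at least three elements, for otherwise its classes of parallel vectors would span independent lines. Let $J$ be a largest circuit, with $r+1$ elements, so that $2 \leq r \leq \ell$. Take the closure $F$ of $J$ as the first step. The contraction by $F$ consists of $n' \leq n-3$ non-zero vectors and has rank $q' := q-r$. Its circuits are circuits of the contraction by $J$, so by Seymour's theorem they have at most $r$ elements. By induction, the chain can be completed at a cost of at most $\frac{n'}2 (q' + h') - q'$, where $h' := h(q', r-1) \leq h$. Note also that $t(t+1)/2 \geq 2t-1$ for every integer $t$.

If $r$ is odd, it can be added to any set counted by $h'$, so $h \geq h'+1$. The total cost is then at most
\[
	\frac n2 (r+1) - r + \frac n2 (q' + h') - q' \leq \frac n2 (q + h) - q.
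\]
If $r$ is even, the total cost is at most
\[
	\frac n2 r - (r-1) + \frac{n-3}2 (q' + h) - q' \leq \frac n2 (q + h) - q,
\]
because $q' + h \geq 1$.
\end{proof}

To conclude, let $F_0$ be the set of $k$ for which $N_k$ is identically zero. Then $\cT_{F_0} = \cT$, while $\cT_E = \{0\}$. Apply Lemma~\ref{lemm:chain} to the remaining functions, whose rank is some $q_0 \leq q$, and add $F_0$ to every set in the chain. Summing the losses of dimension over the steps,
\[
	\dim \cT \leq \frac d2 \big( q_0 + \lfloor \sqrt{q_0} \rfloor \big) - q_0 \leq \frac d2 \big( q + \lfloor \sqrt q \rfloor \big) - q.
\]
This proves Lemma~\ref{lemm:rows}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}} \label{sec:constr}

The idea is that of Gaussian models with a group symmetry \citep[see, e.g.,][]{HL08}. Here the symmetries are sign changes in suitable coordinates, and they make many of the equalities in \eqref{eq:std} automatic.

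\subsubsection{Only $q-1$ standardization constraints remain}

Write $d = aq+b$. Partition $\{1,\dots,d\}$ into classes $I_1, \dots, I_q$, the first $b$ of size $a+1$ and the others of size $a$. For each class $I_\alpha$, choose a basis $(u_{\alpha l})_{0 \leq l < |I_\alpha|}$ of the vectors supported on $I_\alpha$, such that $u_{\alpha 0}$ is the indicator of $I_\alpha$ and every $u_{\alpha l}$ has entries $\pm 1$ on $I_\alpha$. An explicit choice is given below. Expand $x \in \R^d$ as $\sum_{\alpha,l} z_{\alpha l} u_{\alpha l}$, and collect the coordinates of \emph{level} $l$ in the vector $z_l := (z_{\alpha l})_\alpha$. It has $q$ entries for $l < a$ and $b$ entries for $l = a$.

Let $K_0$ be a positive semi-definite $q \times q$ matrix with kernel spanned by $\bone$. For $l \geq 1$, let $K_l$ be a positive definite matrix of the size of $z_l$. Let $\nu \in \R^q$ satisfy $\bone^\top \nu = 1$. Define $p$ and $\Theta$ by
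\begin{equation} \label{eq:constr}
	p^\top x = \nu^\top z_0, \qquad x^\top \Theta x = \sum_{l \geq 0} z_l^\top K_l z_l.
\end{equation}
The vector $x = \bone$ corresponds to $z_0 = \bone$ and $z_l = 0$ for $l \geq 1$. Hence $\bone^\top p = 1$ and $\Theta \in \cS_+$.

For $v \perp \bone$, we have $v^\top \Theta^+ v = \sup_x \{ 2 v^\top x - x^\top \Theta x \}$, and this supremum can be computed level by level. If $k \in I_\alpha$, then $x_k = z_{\alpha 0} + \sum_{l \geq 1} \pm z_{\alpha l}$. Taking $v = e_k - p$ gives
\[
	g_k(p,\Theta) = g_\alpha(\nu, K_0) + \sigma_\alpha, \qquad \sigma_\alpha := \sum_{1 \leq l < |I_\alpha|} (K_l^{-1})_{\alpha\alpha},
\]
where $g_\alpha$ is the function \eqref{eq:g} in dimension $q$. The right-hand side depends on $k$ only through its class. If $\Gamma_0$ denotes the variogram of $K_0$, it follows that $(p,\Theta) \in \cH$ if and only if $\Gamma_0 \nu + \sigma$ is a multiple of $\bone$. The bordered matrix in \eqref{eq:FB} built from $\Gamma_0$ is invertible, so this condition and $\bone^\top \nu = 1$ determine $\nu$ as a smooth function of $(K_l)_l$.

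The resulting pairs $(p,\Theta)$ form a smooth H\"usler--Reiss model. Its dimension is the number of free entries of the $K_l$, namely
\[
	\binom q2 + (a-1) \binom{q+1}2 + \binom{b+1}2 = \frac d2 (q+1) - q - \frac{b(q-b)}2.
\]
Since \eqref{eq:constr} is linear in $\nu$ and the $K_l$, and $\nu$ lies in an affine space of dimension $q-1$, the excess is at most $q-1$.

When $q=1$, we have $\nu = 1$ and $K_0 = 0$, and the other $K_l$ are positive scalars. Taking $v = e_i - e_j$ above gives the variogram of Example~\ref{ex:split} with $t_l = 4/K_l$. As the basis of sign vectors was arbitrary, every split model is flat, has dimension $d-1$ and has the stated density. Its natural parameter space is the open positive orthant, by the integrability criterion for \eqref{eq:dens}.

\subsubsection{All pairs can be made to interact}

Consider a class of size $s$, relabelled as $\{1,\dots,s\}$, and drop the index $\alpha$. For $s=1$ there is nothing to choose, and for $s=2$ take $u_1 = (1,-1)$. For $s \geq 3$ and $1 \leq l < s$, let $u_l$ equal $1$ on $\{l,s\}$ and $-1$ elsewhere. This gives a basis, whose coordinates are
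\[
	z_0 = \frac{x_s + \rho}2, \qquad z_l = \frac{x_l - \rho}2, \qquad \text{where } \rho := \frac{x_1 + \dots + x_{s-1} - x_s}{s-2}.
\]
For $s \neq 3$, all $s$ coordinates of each standard basis vector are non-zero. For $s=3$, exactly one of them is zero.

Now let $i \in I_\alpha$ and $j \in I_\beta$ be distinct. By \eqref{eq:constr},
\[
	\Theta_{ij} = \sum_{l} z_{\alpha l}(e_i) \, z_{\beta l}(e_j) \, (K_l)_{\alpha\beta},
\]
where the sum is over the levels common to both classes. The class sizes differ by at most one, so the preceding paragraph shows that both coordinates are non-zero at some level. If $q \geq 2$, it follows that $\Theta_{ij}$ is a non-zero linear function of $(K_l)_l$. If $q=1$ and $d \geq 4$, the same follows by looking at level $1$. Since $(K_l)_l$ ranges over an open subset of a linear space, $\Theta_{ij}$ does not vanish identically on the model.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:flat}}

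It was shown above that split models are flat and have dimension $d-1$. The converse will follow from a slightly more general statement, which is suited to induction.

\begin{lemm} \label{lemm:box}
Let $a_1, \dots, a_d$ affinely span a Euclidean space $V$ of dimension $n \geq 0$. Let $\cA$ be an affine space of pairs $(p,\Theta)$, with $p \in V$ and $\Theta$ a symmetric operator on $V$, which contains a pair $(p_*, I)$. Suppose that the functions
\[
	g_k := (a_k - p)^\top \Theta^{-1} (a_k - p)
\]
have constant differences on the set $\Omega \subseteq \cA$ where $\Theta$ is positive definite. Then $\dim \cA \leq n$. If equality holds, there is an orthonormal basis of $V$ in which every $\Theta$ occurring in $\cA$ is diagonal, and in which each coordinate takes exactly two values on $\{a_1, \dots, a_d\}$.
\end{lemm}

To deduce the theorem, let $\cM$ be flat of dimension $n := d-1$. It is open in its affine hull. The rational functions $g_k - g_1$ vanish on $\cM$, hence at all points of the hull with $\Theta \in \cS_+$. Fix $(p_1, \Theta_1) \in \cM$, view all matrices as operators on $V := \bone^\perp$, and put $R := \Theta_1^{-1/2}$. Lemma~\ref{lemm:box} applies to the points $a_k := R(e_k - p_1)$ and to the image of the hull under $(p,\Theta) \mapsto (R(p - p_1), R \Theta R)$.

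In the basis that it provides, write $R \Theta R = \diag(\theta)$. Let $S_l$ be the set of $k$ for which the coordinate $a_{kl}$ takes the larger of its two values. Since the $a_k$ affinely span $V$, the indicators of the $S_l$ and $\bone$ are linearly independent. On $\cM$,
\[
	\Gamma_{ij} = \sum_{l=1}^n (a_{il} - a_{jl})^2 / \theta_l,
\]
which has the form in Example~\ref{ex:split}. Thus $\cM$ lies in a split model, and is open in it because their dimensions agree. It remains to prove Lemma~\ref{lemm:box}, which is trivial for $n=0$.

\subsubsection{The dimension is at most $n$} \label{sec:dim}

Let $L$ be the direction space of $\cA$. At a point of $\Omega$, put $x_k := \Theta^{-1}(a_k - p)$. These points affinely span $V$. Differentiating $g_k$ once and twice in a direction $(v,A) \in L$ shows that neither
\begin{equation} \label{eq:d1}
	2 v^\top x_k + x_k^\top A x_k
\end{equation}
nor
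\begin{equation} \label{eq:d2}
	(A x_k + v)^\top \Theta^{-1} (A x_k + v)
\end{equation}
depends on $k$. If $A x_1 + v = 0$, then \eqref{eq:d2} gives $A x_k + v = 0$ for every $k$, and so $(v,A) = 0$. Hence $\dim L \leq n$.

From now on, assume that $\dim L = n \geq 1$. If $(v,0) \in L$, then \eqref{eq:d1} gives $v=0$. Some direction therefore has $A \neq 0$, so the open convex set $\Omega$ has a non-empty boundary in $\cA$.

\subsubsection{At a smooth boundary point, the kernel is a line}

The boundary of $\Omega$ is locally the graph of a convex function, so it contains a point $(p_0, \Theta_0)$ with a unique supporting hyperplane. Let $L_0$ be the direction space of this hyperplane, of dimension $n-1$, and let $U := \ker \Theta_0 \neq \{0\}$. For each non-zero $u \in U$, the affine function $u^\top \Theta u$ is positive on $\Omega$ and zero at $(p_0,\Theta_0)$, so its zero set is the supporting hyperplane. With respect to $V = U \oplus U^\perp$, we may thus write
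\[
	\Theta_0 = \begin{pmatrix} 0 & 0 \\ 0 & D \end{pmatrix}, \qquad A = \begin{pmatrix} 0 & B^\top \\ B & G \end{pmatrix} \quad \text{for } (v,A) \in L_0,
\]
with $D$ positive definite. Write also $a_k - p_0 = (\xi_k, D \eta_k)$, and note that the points $(\xi_k, \eta_k)$ affinely span $V$. At the point $(1-\eps)(p_0,\Theta_0) + \eps (p_*, I)$ of $\Omega$, as $\eps \downarrow 0$,
\begin{equation} \label{eq:asym}
	\Theta^{-1} = \begin{pmatrix} \eps^{-1} I & 0 \\ 0 & D^{-1} + O(\eps) \end{pmatrix}, \qquad x_k = \big( \eps^{-1} \xi_k + O(1), \; \eta_k + O(\eps) \big).
\end{equation}

Let $L_1$ be the subspace of $L_0$ on which $B = 0$, and let $L_2$ be a complement of $L_1$ in $L_0$. Take $(v',A') \in L_1$, with lower right block $G'$ and $v' = (v'_1, v'_2)$. In this direction, \eqref{eq:d1} equals $2 \eps^{-1} v_1'^\top \xi_k + O(1)$. Hence $v_1'^\top \xi_k$ does not depend on $k$, which forces $v'_1 = 0$.

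Take in addition $(v,A) \in L_2$, and consider the direction $\eps (v,A) + (v',A')$. By \eqref{eq:asym},
\[
	(\eps A + A') x_k + \eps v + v' = (0, \zeta_k) + O(\eps), \qquad \zeta_k := B \xi_k + G' \eta_k + v'_2.
\]
The expression \eqref{eq:d2} therefore tends to $\zeta_k^\top D^{-1} \zeta_k$, and this limit does not depend on $k$. If $\zeta_1 = 0$, then all the $\zeta_k$ vanish, so that $B$, $G'$ and $v'_2$ are zero. In that case $(v',A') = 0$, and $(v,A) \in L_1 \cap L_2 = \{0\}$. Thus $\zeta_1$ defines an injective linear map from $L_0 = L_2 \oplus L_1$ to $U^\perp$. This gives $n-1 \leq n - \dim U$, so $\dim U = 1$.

\subsubsection{This line is a common eigenspace}

At every boundary point $(p,\Theta)$ close enough to $(p_0,\Theta_0)$, the kernel of $\Theta$ is again a line, which depends continuously on the point. Let $u$ be a unit vector spanning it. Approach the point as in \eqref{eq:asym}, multiply $g_k - g_1$ by $\eps$ and let $\eps \downarrow 0$. This shows that $(u^\top (a_k - p))^2$ does not depend on $k$. Consequently, $u^\top a_k$ takes exactly two values, and $u^\top p$ is their midpoint.

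The resulting partition of $\{1,\dots,d\}$ determines the line $\R u$, because the map $u \mapsto (u^\top (a_k - a_1))_k$ is injective. Only finitely many lines can thus occur, and by continuity a single one occurs on a neighborhood of $(p_0, \Theta_0)$ in the boundary. Fix the corresponding $u$, and write
\[
	u^\top a_k = \tau + s_k \delta, \quad \text{with } \delta > 0 \text{ and } s_k \in \{-1,1\}.
\]
On that neighborhood, $\Theta u = 0$ and $u^\top p = \tau$. These equations extend to its affine hull, which has dimension at least $n-1$ and does not contain $(p_*,I)$. The hull is therefore a hyperplane in $\cA$. Let $\theta$ be the affine function which vanishes on it and equals $1$ at $(p_*,I)$. Then, for some constant $\kappa$,
\begin{equation} \label{eq:eig}
	\Theta u = \theta u \quad \text{and} \quad u^\top p = \tau + \kappa \theta \quad \text{on } \cA.
\end{equation}

\subsubsection{The induction hypothesis applies to the orthogonal complement}

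Let $\bar a_k$ and $\bar p$ be the projections of $a_k$ and $p$ onto $u^\perp$, and let $\bar\Theta$ be the restriction of $\Theta$ to this invariant subspace. Denote by $\bar\cA$ the affine space of pairs $(\bar p, \bar\Theta)$, and by $\bar g_k$ the associated functions. By \eqref{eq:eig},
\[
	g_k = \frac{(s_k \delta - \kappa \theta)^2}{\theta} + \bar g_k = \frac{\delta^2}\theta + \kappa^2 \theta - 2 \kappa \delta s_k + \bar g_k.
\]
The rational functions $\bar g_k - \bar g_1$ are thus constant on the image of $\Omega$, which is open in $\bar\cA$. They are then constant wherever $\bar\Theta$ is positive definite, so $\bar\cA$ and the $\bar a_k$ satisfy the assumptions of the lemma. Section~\ref{sec:dim} gives $\dim \bar\cA \leq n-1$. On the other hand, $(\theta, \bar p, \bar\Theta)$ determines $(p,\Theta)$ by \eqref{eq:eig}, so $\dim \bar\cA \geq n-1$. By induction on $n$, the space $u^\perp$ has a basis with the required properties. Adding $u$ to it completes the proof of Lemma~\ref{lemm:box}, and hence of Theorem~\ref{thm:flat}.
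\hfill$\square$

\subsection{Proof of Proposition~\ref{prop}}

The argument uses the periodic perturbations of the lognormal density which are familiar from the moment problem \citep{H63}. Homogeneity is clear. Put $u_i := \log(y_i/y_d)$, so that $u_d = 0$. Integrating out $y_d$ shows that the unnormalized mass of $\{y_k > 1\}$ is
\[
	\int_{\R^{d-1}} e^{u_k} \prod_{i<d} w(u_i) \exp\Big\{ \sum_{i<j} \theta_{ij} \cos(u_i - u_j) \Big\} \, du_1 \cdots du_{d-1},
\]
which is finite for every $\theta$. Now $e^u w(u) = w(u - 2\pi)$, and the last factor has period $2\pi$ in each variable. Shifting $u_k$ by $2\pi$ shows that the integral for $k<d$ equals the one for $k=d$, so \eqref{eq:std} holds.

The functions $\cos(u_i - u_j)$, $i<j$, are linearly independent modulo constants, so the family is regular of order $\binom d2$. Finally, $f_0$ is a multivariate Pareto density of the form \eqref{eq:dens}, hence H\"usler--Reiss. For $\theta \neq 0$, the function $\log(f_\theta/f_0)$ is bounded and non-constant on $\cL$, so it is not a polynomial in $\log y$, and $f_\theta$ is not of that form.
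\hfill$\square$

\end{document}
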